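\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rv}{R_{\mathrm{var}}}
\newcommand{\Rd}{R_{\mathrm{den}}}

\begin{document}

\title{MS-TR: Multi-Step Targeted Regularization with Minimax Rates for Doubly Robust Policy-Gradient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-policy actor-critic methods estimate a policy gradient from replay data and an imperfect critic. The double-robustness theorem of Liang et al.\ states that a targeted critic gives a consistent gradient when either the critic or the replay action density is consistent. However, it relies on Bellman targets computed from the true value function, and it gives no rate. We remove this oracle and determine the optimal rate for black-box estimates of the critic, the action density, and an optional occupancy weight. Our estimator, Multi-Step Targeted Regularization (MS-TR), is minimax optimal up to constants when action densities are logged, and up to one logarithmic factor in general. Let $\gamma$ be the discount factor, $W$ a bound on the action-density ratio, and $\alpha=\log(1/\gamma)/\log W$. For $\alpha<1/2$ and $n$ long replay segments with logged densities, the rate is $n^{-1/2}+\tau^{1-2\alpha}n^{-\alpha}$, where $\tau$ is the product of the critic and occupancy errors. This improves the rate $n^{-1/2}+\tau$ of double reinforcement learning. We also prove that double robustness in the critic and action density is attainable uniformly if and only if the segment length tends to infinity.
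\end{abstract}

\section{Introduction}
\label{sec:intro}

Reusing past experience is a main source of sample efficiency in reinforcement learning. An actor-critic agent fits a critic to a replay buffer and substitutes it into the policy gradient \cite{sutton}, so critic errors pass directly to the actor. Since the agent can log the density of each action it takes, one may hope to correct these errors by reweighting.

Liang et al.\ \cite{liang} pursue this idea in IADD-TR. Their concluding result, Theorem~4, states that the plug-in gradient of a targeted critic is consistent if either the critic or the replay action density is consistent. This theorem has three limitations. First, it concerns the target $r+\gamma Q^{\pi}(s',a')$, which contains the unknown value function. The effect of bootstrapping is assumed negligible, although a wrong critic generally gives wrong targets. Second, it provides no rate. Third, it assumes that the fitted correction solves a score equation, and the correction used there, which is indexed by the action alone, need not solve the equation for the gradient.

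A small example shows the last point. Let states and replay actions be independent fair signs, let $r=sa$, and take $\pi_\theta(a\mid s)\propto\exp(\theta sa)$ at $\theta=0$. Then $Q^\pi(s,a)=sa$ and the gradient is $1$. For the zero critic, the population correction of \cite{liang} is proportional to $\E[sa\mid a]=0$. The corrected gradient is therefore $0$, even with exact densities and oracle targets.

In this work, we ask how accurately the same gradient can be estimated from observed rewards alone. The critic's error is a discounted sum of its future Bellman residuals. Action reweighting recovers the early residuals, at a cost that grows with the lag, and an occupancy weight approximates the rest. We show that switching between the two at the right lag is optimal among all estimators, up to at most a logarithm. We make three contributions:
\begin{enumerate}
\item We prove a finite-sample bound that needs no oracle target and no assumed score equation (Theorem~\ref{thm:upper}). Its order is never worse than the product bound of double reinforcement learning and can be polynomially better.
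\item We prove a lower bound that matches it up to constants for logged densities, and up to one logarithmic factor for estimated densities (Theorem~\ref{thm:lower}).
\item We give versions that do not use the accuracy of the fitted models (Theorem~\ref{thm:adapt}). One of them has the double robustness sought in \cite{liang}.
\end{enumerate}

\section{Related Work}

Doubly robust estimation \cite{rrz} and targeted learning \cite{tmle} remove the first-order effect of nuisance errors, and targeted regularization builds this correction into a training loss \cite{dragonnet,vcnet}. The analysis in \cite{liang} follows \cite{vcnet} and treats the Bellman target as an observed outcome. Here that outcome is unavailable.

In off-policy evaluation, sequential doubly robust estimators multiply action ratios along a trajectory \cite{jiang,thomas,huang}, and they can be truncated to control variance \cite{thomas}. Occupancy ratios avoid these products \cite{liu}. They lead to double reinforcement learning, whose remainder is a product of nuisance errors, for policy values \cite{drl}, policy gradients \cite{kupg}, and linear functionals of the value function \cite{autodrl}. Higher-order debiasing reduces the remainder by fitting a further conditional density ratio \cite{deep}. The closest estimator to ours is the doubly robust version of SOPE \cite{sope}, which interpolates between action and occupancy weighting. We adapt that interpolation to the replay gradient. Our contribution is its risk analysis and the matching lower bound.

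We use the structure-agnostic minimax framework of Balakrishnan et al.\ \cite{bkw}, in which Jin and Syrgkanis \cite{jin} proved that the product rate is optimal for treatment effects. Hiding structure in a large state space is an established device \cite{ritov,foster}, which Jia et al.\ \cite{jia} applied to trajectory data. Hu and Wager \cite{hu} found polynomial minimax rates, governed by overlap and mixing, for partially observed processes. To our knowledge, the optimal joint dependence on the three nuisance errors and the segment length was not known.

\section{Background}

Consider a Markov decision process with discount factor $\gamma\in(0,1)$. Fix the current policy $\pi=\pi_\theta$, with score $g=\nabla_\theta\log\pi_\theta$ and action-value function $Q$. Let $\mu$ be the replay state distribution, $e(a\mid s)$ the behavior density, and $\mathcal D=\mu\otimes e$. The target is the replay-state policy gradient of \cite{liang},
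\begin{equation}
\psi=\E_{s\sim\mu,\,a\sim\pi(\cdot\mid s)}[g(s,a)Q(s,a)].
\end{equation}
The data are $n$ independent segments $(s_0,a_0,r_0,\dots,r_{L-1},s_L)$ with $s_0\sim\mu$ and $a_t\sim e(\cdot\mid s_t)$. A buffer of separate transitions has $L=1$.

We write $\E$ and $\E_\pi$ for expectations over trajectories started from $\mu$ under $e$ and $\pi$, and $\Pn$ for the average over segments. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(\mathcal D)$. We abbreviate $f_t=f(s_t,a_t)$ and $f_{i:j}=\prod_{t=i}^jf_t$, with empty products equal to one. The \emph{occupancy weight} $w$ is the vector-valued function satisfying
\begin{equation}
\label{eq:w}
\E_\mu[w(s)f(s)]=\sum_{t\ge1}\gamma^t\,\E_\pi[g_0f(s_t)]
\quad\text{for all bounded }f.
\end{equation}
It exists under condition C3 below and records how a change in the first action shifts later states.

We are given pilot estimates $\hat Q$, $\hat e$, and $\hat w$. They are fitted on independent data and treated as fixed. The choice $\hat w=0$ is allowed, so no occupancy model is required. Put $\rho=\pi/e$ and $\hat\rho=\pi/\hat e$, with $0/0=0$.

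\section{Methodology}

We first construct the estimator and bound its error. We then prove that the bound is essentially optimal, and finally treat unknown pilot errors.

\subsection{Addressing Bootstrapping Bias}

Define the plug-in gradient at a state and the observed temporal-difference error by
\[
m(s)=\E_{a\sim\pi(\cdot\mid s)}[g(s,a)\hat Q(s,a)],
\qquad
D_t=r_t+\gamma\,\E_{a\sim\pi(\cdot\mid s_{t+1})}[\hat Q(s_{t+1},a)]-\hat Q_t .
\]
For a depth $1\le k\le L$, the MS-TR estimator is
\begin{equation}
\label{eq:est}
\hat\psi_k=\Pn m(s_0)+\hat b_k,
\qquad
\hat b_k=\Pn\Big[g_0\sum_{t<k}\gamma^t\hat\rho_{0:t}D_t
+\gamma^{k-1}\hat w(s_0)\hat\rho_{0:k-1}D_{k-1}\Big].
\end{equation}
It can be implemented as a targeted critic using compatible features \cite{sutton}. Suppose that $\hat F=\Pn\E_{a\sim\pi(\cdot\mid s_0)}[gg^\top]$ is invertible, and let $\xi$ minimize $\frac12\xi^\top\hat F\xi-\xi^\top\hat b_k$. The plug-in gradient of $\hat Q+\xi^\top g$ is then exactly $\hat\psi_k$. Our results concern \eqref{eq:est} and do not need this invertibility.

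Fix $W>1$ and $\Lambda\ge2$, and set $B=2\Lambda/(1-\gamma)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\gamma$, $W$, and $\Lambda$. For error budgets $\eps_Q,\eps_e,\eps_w\in[0,B]$, define
\begin{gather}
\tau=\eps_Q\eps_w,\qquad \kappa=\eps_e\min\{\eps_e,\eps_Q\},\notag\\
\Rv=\Big(\sum_{t\ge0}\gamma^{2t}\min\{\tau^2,W^t/n\}\Big)^{1/2},
\qquad
\Rd=\sum_{t\ge0}\gamma^t\min\{\tau,W^t\kappa\},\label{eq:series}\\
R_0=n^{-1/2}+\eps_Q\eps_e+\gamma^L\tau+\Rv .\notag
\end{gather}

\begin{theorem}
\label{thm:upper}
\textbf{(Finite-sample error without oracle targets.)}
Suppose that:
\begin{itemize}
\item C1 (\underline{Bounds}): $|g|\le1$, $\E[r^2\mid s,a]\le1$, $|\hat Q|\le1/(1-\gamma)$, and $|\hat w|\le B/2$.
\item C2 (\underline{Overlap}): $\rho\le W$ and $\hat\rho\le W$.
\item C3 (\underline{Coverage}): Under both $\pi$ and $e$, the law of every $s_t$ is at most $\Lambda\mu$.
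\item C4 (\underline{Pilot errors}): $\|\hat Q-Q\|\le\eps_Q$, $\|\hat w-w\|\le\eps_w$, and $\E_\mu\int(\sqrt{\hat e}-\sqrt e)^2\,da\le\eps_e^2$.
\end{itemize}
Let $k_*$ be the least $k\in\{1,\dots,L\}$ with $W^k\ge\min\{n\tau^2,\tau/\kappa\}$, where $\tau/0=\infty$. Set $k_*=L$ if there is no such $k$. Then
\begin{equation}
\E|\hat\psi_{k_*}-\psi|\lesssim R_0+\Rd .
\end{equation}
\end{theorem}

Conditions C1 and C3 give $|Q|\le1/(1-\gamma)$ and $|w|\le B/2$. Hence C4 always holds with budgets equal to $B$, and arbitrary misspecification is covered.

The series in \eqref{eq:series} describe a choice made at each lag $t$. Leaving that lag to the occupancy weight costs $\tau$. Reweighting it costs variance $W^t/n$ and bias $W^t\kappa$. The bias comes from rare states in which $\hat e$ is badly wrong for many consecutive steps. Since $\gamma^L\tau+\Rv+\Rd\lesssim\tau$, the theorem always implies the product bound
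\begin{equation}
\label{eq:product}
n^{-1/2}+\eps_Q(\eps_e+\eps_w),
\end{equation}
which is the guarantee of double reinforcement learning, the case $k=1$ of \eqref{eq:est}.

\subsection{Limits of Bias Correction}

Let $\mathfrak M$ be the infimum, over all estimators $\tilde\psi$, of the supremum of $\E|\tilde\psi-\psi|$ over problems satisfying C1--C4. The estimator may use the data, the policy, the pilots, and all budgets and constants.

\begin{theorem}
\label{thm:lower}
\textbf{(Minimax lower bound.)}
For all $n,L\ge1$ and all budgets,
\begin{equation}
\mathfrak M\gtrsim R_0+\frac{\Rd}{1+\log(B/\eps_e)},
\end{equation}
where the last term is zero if $\eps_e=0$. This holds already for state space $[0,1)$, four actions, and scalar $\theta$.
\end{theorem}

If densities are logged, then $\eps_e=0$ and $\Rd=0$. If $\gamma W<1$, then $\Rd\lesssim\eps_Q\eps_e$. In both cases, the two theorems give $\mathfrak M\asymp R_0$.

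\subsection{Addressing Unknown Pilot Errors}

The depth $k_*$ depends on the budgets, and we give two ways to avoid this. The first clips each lag. With $\Pi$ the projection onto the centered ball of radius $B$, define
\begin{equation}
\check\psi=\Pn m(s_0)+\sum_{t<L}\gamma^t\,\Pi\big(\Pn[g_0\hat\rho_{0:t}D_t]\big).
\end{equation}
The second selects the depth by Lepski's method \cite{lepski}.

\begin{theorem}
\label{thm:adapt}
\textbf{(Double robustness and adaptation.)}
Assume C1--C4.
\begin{itemize}
\item[(a)] The estimator $\check\psi$, which uses neither $\hat w$ nor the budgets, satisfies
\[
\E|\check\psi-\psi|\lesssim\gamma^L\eps_Q+\sum_{t\ge0}\gamma^t\min\{1,W^t(n^{-1/2}+\eps_Q\eps_e)\}.
\]
As $n\to\infty$, it is consistent if $\eps_Q\to0$, and also if $\eps_e\to0$ and $L\to\infty$.
\item[(b)] Let $\eps_e=0$ and $\eta\in(0,1)$. There is a data-driven depth $\hat k$, not depending on the budgets, such that $|\hat\psi_{\hat k}-\psi|\lesssim R_0\sqrt{\log(2n)/\eta}$ with probability at least $1-\eta$.
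\end{itemize}
\end{theorem}

Without an occupancy model we have $\eps_w\asymp1$, and Theorem~\ref{thm:lower} shows that uniform consistency requires $\eps_Q(\eps_e+\gamma^L)\to0$. Part (a) attains consistency under exactly this condition. Appendices~\ref{app:upper}--\ref{app:adapt} contain the proofs.

\section{Comparison of Rates}

Let $\alpha=\log(1/\gamma)/\log W$. If $n\tau^2\le1$, then $\Rv\lesssim n^{-1/2}$. If $\tau\le\kappa$ or $\kappa=0$, then $\Rd\lesssim\eps_Q\eps_e$. In the remaining cases, splitting each series where the two entries of its minimum cross gives
\[
\Rv\asymp
\begin{cases}
n^{-1/2},&\gamma^2W<1,\\
\sqrt{\log(2n\tau^2)/n},&\gamma^2W=1,\\
\tau^{1-2\alpha}n^{-\alpha},&\gamma^2W>1,
\end{cases}
\qquad
\Rd\asymp
\begin{cases}
\kappa,&\gamma W<1,\\
\kappa\log(2\tau/\kappa),&\gamma W=1,\\
\tau^{1-\alpha}\kappa^{\alpha},&\gamma W>1.
\end{cases}
\]
These formulas answer three questions.

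\textbf{Can Separate Transitions Give Double Robustness? (Q1).}
They cannot. For bounded $L$, the minimax rate is \eqref{eq:product}. With a wrong critic and no occupancy model, the risk stays bounded away from zero even when the densities are exact. Thus no change of loss function can remove the oracle from \cite[Theorem~4]{liang} uniformly over our class while keeping one-step data. An oracle target reduces the problem to a contextual bandit, where $w=0$ and \eqref{eq:product} becomes the classical rate $n^{-1/2}+\eps_Q\eps_e$.

\textbf{How Much Do Logged Densities Help? (Q2).}
Let $\eps_e=0$ and $\gamma^L\le n^{-1/2}$. The rate $n^{-1/2}$ is attainable if and only if $\gamma^2W<1$ or $\tau=O(n^{-1/2})$. Whenever $\sqrt n\,\tau\to\infty$, the optimal rate is of smaller order than \eqref{eq:product}. For example, take $\alpha=1/4$ and $\eps_Q=\eps_w=n^{-1/6}$. The best rate from separate transitions is $n^{-1/3}$. The best rate from long segments without an occupancy model is also $n^{-1/3}$. MS-TR attains $n^{-5/12}$.

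\textbf{Do Critic and Density Errors Multiply? (Q3).}
Take $\eps_Q=\eps_e=\eps$ and $\eps_w\asymp1$, with $n$ and $L$ large. The optimal error is of order $\eps^2$ when $\gamma W<1$. When $\gamma W>1$, it is $\eps^{1+\alpha}$ up to a logarithm, with $\alpha<1$. In the latter regime no estimator attains the product rate known from bandits.

\section{Conclusion}

We have strengthened the double-robustness theorem of IADD-TR from consistency with oracle targets to a minimax rate from observed rewards. The rate has transitions at $\gamma^2W=1$ and $\gamma W=1$. Our analysis uses boundedness and state-coverage conditions that the oracle formulation does not need, and it does not optimize constants in $\gamma$, $W$, and $\Lambda$. The lower bound concerns black-box pilots, so smoothness or parametric structure may permit faster rates. A logarithmic gap remains when densities are estimated and $\gamma W\ge1$.

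\appendices

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

By C2 and C3, the law of $(s_t,a_t)$ under either policy is at most $\Lambda W\mathcal D$. Let $\delta(s,a)=\E[D_t\mid s_t=s,a_t=a]$. The Bellman equation gives
\begin{equation}
\label{eq:bellman}
\delta=(I-\gamma P^\pi)(Q-\hat Q),
\end{equation}
where $P^\pi$ is the state-action transition operator of $\pi$. Condition C1 and Jensen's inequality yield
\begin{equation}
\label{eq:delta}
\E[D_t^2\mid s_t,a_t]\le B^2,\qquad |\delta|\le B,\qquad
\|\delta\|\le(1+\sqrt{\Lambda W})\,\eps_Q .
\end{equation}
Fix $\lambda$, depending only on $\gamma$ and $W$, with $1<\lambda<\min\{1/\gamma,\sqrt W\}$. We first control products of estimated ratios.

\begin{lemma}
\label{lem:weights}
For every function $f(s,a)$ with $|f|\le B$ and every $t\ge0$,
\[
\E\big[|\hat\rho_{0:t}-\rho_{0:t}|\,|f_t|\big]
\lesssim(t+1)\lambda^t\eps_e\|f\|+W^t\eps_e\min\{\eps_e,\|f\|\}.
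\]
\end{lemma}

\begin{proof}
Let $h=e/\hat e$ where $\pi>0$, and $h=1$ elsewhere, so that $\hat\rho=\rho h$. By C2 and C4,
\[
\E_{\mu\otimes\pi}(\sqrt h-1)^2=\E_\mu\int\hat\rho\,(\sqrt e-\sqrt{\hat e})^2\,da\le W\eps_e^2 .
\]
Put $\tilde h=\min\{h,\lambda\}$, $\tilde\rho=\rho\tilde h$, and $v=\hat\rho-\tilde\rho\in[0,W]$. Pointwise,
\[
|\tilde h-1|\le(1+\sqrt\lambda)\,|\sqrt h-1|,
\qquad
h-\tilde h\le(1-\lambda^{-1/2})^{-2}(\sqrt h-1)^2 .
\]
Consequently,
\begin{equation}
\label{eq:v}
\E_{\mu\otimes\pi}(\tilde h-1)^2\lesssim\eps_e^2,\qquad
\E_{\mathcal D}v\lesssim\eps_e^2,\qquad
\|v\|\lesssim\eps_e .
\end{equation}

For the truncated ratios, a change of measure, telescoping, C3, and Cauchy--Schwarz give
\[
\E\big[|\tilde\rho_{0:t}-\rho_{0:t}||f_t|\big]
=\E_\pi\big[|\tilde h_{0:t}-1||f_t|\big]
\le\lambda^t\sum_{j\le t}\E_\pi\big[|\tilde h_j-1||f_t|\big]
\lesssim(t+1)\lambda^t\eps_e\|f\|.
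\]
For the remainder, write
\[
\hat\rho_{0:t}-\tilde\rho_{0:t}=\sum_{j\le t}\tilde\rho_{0:j-1}\,v_j\,\hat\rho_{j+1:t}.
\]
Here $\tilde\rho_{0:j-1}\le\lambda^j\rho_{0:j-1}$ and $\hat\rho_{j+1:t}\le W^{t-j}$. Weighting by $\rho_{0:j-1}$ gives $s_j$ its law under $\pi$, which is at most $\Lambda\mu$. By the Markov property, the $j$th summand times $|f_t|$ has expectation at most
\[
\Lambda\lambda^jW^{t-j}\,\E[v_0|f_{t-j}|]
\lesssim\lambda^jW^{t-j}\min\{\eps_e^2,\eps_e\|f\|\}.
\]
The two entries of the minimum follow from \eqref{eq:v}, using $|f|\le B$ and Cauchy--Schwarz, respectively. Since $\lambda<W$, summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\psi_k^\circ$ be the estimator \eqref{eq:est} with $\rho$ in place of $\hat\rho$. We bound its bias, its variance, and its distance from $\hat\psi_k$.

\emph{Bias.} Inverting \eqref{eq:bellman} gives
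\begin{equation}
\label{eq:expansion}
\psi=\E m(s_0)+\sum_{t\ge0}\gamma^t\E_\pi[g_0\delta_t].
\end{equation}
Apply \eqref{eq:w} to $f(s)=\E_\pi[\delta_{k-1}\mid s_0=s]$. It shows that the terms with $t\ge k$ sum to $\gamma^{k-1}\E_\pi[w(s_0)\delta_{k-1}]$. Therefore,
\begin{equation}
\label{eq:bias}
|\E\psi_k^\circ-\psi|
=\gamma^{k-1}\big|\E_\pi[(\hat w-w)(s_0)\,\delta_{k-1}]\big|
\lesssim\gamma^k\tau .
\end{equation}

\emph{Variance.} Put $G_t=g_0+\mathbf 1\{t=k-1\}\hat w(s_0)$, so that $|G_t|\le B$. One segment contributes $m(s_0)+\sum_{t<k}\gamma^tG_t\rho_{0:t}D_t$. For $t\le t'$,
\[
\E[\rho_{0:t}\rho_{0:t'}|D_tD_{t'}|]\le W^{t+1}\E_\pi|D_tD_{t'}|\le B^2W^{t+1}.
\]
Multiplying by $\gamma^{t+t'}$ and summing first over $t'$ gives
\begin{equation}
\label{eq:var}
\E|\psi_k^\circ-\E\psi_k^\circ|^2\lesssim\Sigma_k/n,
\qquad
\Sigma_k:=\sum_{t<k}(\gamma^2W)^t .
\end{equation}

\emph{Estimated densities.} Now take $k=k_*$. Then $\hat\psi_k-\psi_k^\circ=\Pn U+\Pn U'$, where
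\[
U=\sum_{t<k}\gamma^tG_t(\hat\rho_{0:t}-\rho_{0:t})\delta_t,
\qquad
U'=\sum_{t<k}\gamma^tG_t(\hat\rho_{0:t}-\rho_{0:t})(D_t-\delta_t).
\]
Lemma~\ref{lem:weights}, \eqref{eq:delta}, and $\gamma\lambda<1$ give
\[
\E|U|\lesssim\eps_Q\eps_e+\kappa\sum_{t<k}(\gamma W)^t .
\]

To treat $U'$, we claim that $W^t\eps_e^2\le B^2$ for all $t<k$. This is clear if $t=0$ or $\eps_e=0$. Otherwise the definition of $k_*$ gives $\tau>0$ and $W^t<\tau/\kappa$, and $\eps_e^2\tau/\kappa=\eps_w\max\{\eps_e,\eps_Q\}\le B^2$. Lemma~\ref{lem:weights} with $f=1$, together with $\lambda<\sqrt W$, now gives $\E|\hat\rho_{0:t}-\rho_{0:t}|\lesssim1$. Both products lie in $[0,W^{t+1}]$, so $\E(\hat\rho_{0:t}-\rho_{0:t})^2\lesssim W^t$. The summands of $U'$ are martingale differences, and hence $\E|\Pn U'|^2\lesssim\Sigma_k/n$.

Combining these bounds,
\begin{equation}
\label{eq:total}
\E|\hat\psi_k-\psi|\lesssim\eps_Q\eps_e+\gamma^k\tau+\sqrt{\Sigma_k/n}+\kappa\sum_{t<k}(\gamma W)^t .
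\end{equation}
For $1\le t<k$, both minima in \eqref{eq:series} equal their second entry. The last two terms of \eqref{eq:total} are thus at most $n^{-1/2}+\Rv$ and $\kappa+\Rd$, and $\kappa\le\eps_Q\eps_e$. Finally, either $k=L$, or one of the two minima equals its first entry at $t=k$. Hence $\gamma^k\tau\le\gamma^L\tau+\Rv+\Rd$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Dividing all budgets by $B$ shrinks the class of problems and changes each term of $R_0+\Rd$ by a factor of at most $B^2$. We may therefore assume that the budgets lie in $[0,1]$ and use $\ell=1+\log(1/\eps_e)$ as the logarithmic factor. It suffices to bound $\mathfrak M$ below by each term separately.

Actions are pairs $(x,y)\in\{0,1\}\times\{\pm1\}$. Let $\pi_\theta(1,y)\propto\exp(\theta y)$ and $\pi_\theta(0,y)=0$, and evaluate at $\theta=0$. Thus $\pi$ plays $x=1$ with a fair sign $y$, and $g=y$. The pilot $\hat e$ plays $x=1$ with probability $1/W$ and draws an independent fair sign $y$.

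\subsection{Hiding the State}

The next lemma lets us argue as though states were unobserved.

\begin{lemma}
\label{lem:hide}
Suppose that two problems on a finite state space $\mathcal Z$ satisfy C1--C4 with the above $\pi$ and $\hat e$, with $\hat Q=0$, and with $\hat w=0$. Suppose that their gradients are $\pm\psi_+$, where $\psi_+\ge0$. Let $P_\pm$ be the joint laws of the actions and rewards in the $n$ segments. Then
\[
\mathfrak M\ge\psi_+\big(1-\mathrm{TV}(P_+,P_-)\big).
\]
\end{lemma}

\begin{proof}
Cut $[0,1)$ into $M|\mathcal Z|$ equal cells and assign $M$ cells to each label in $\mathcal Z$. Whenever the finite process visits a label, emit a fresh uniform point from its cells. The point determines the label, so this defines a Markov decision process on $[0,1)$. It has the same gradient and satisfies C1--C4.

Choose the assignment uniformly at random, and condition on all labels, actions, and rewards. Among the $J=n(L+1)$ emitted points, two share a cell with probability at most $J^2/M$. Given that none do, symmetry makes their cells a uniform tuple of distinct cells. Both statements also hold for $J$ independent uniform points. The mixture law of the data is therefore within total variation $2J^2/M$ of $P_\pm\otimes\mathrm{Unif}^{\otimes J}$.

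Every estimator satisfies $|\tilde\psi-\psi_+|+|\tilde\psi+\psi_+|\ge2\psi_+$. Its average risk under the two mixtures is thus at least $\psi_+(1-\mathrm{TV}(P_+,P_-)-4J^2/M)$. Let $M\to\infty$.
\end{proof}

The finite problems below share several conventions. There is an absorbing state $\dagger$ with $\mu(\dagger)=1/2$, and every action with $x=0$ leads to it. The other states are called live. Unless stated otherwise, $e=\hat e$. Rewards are signs, drawn independently given the states and actions, with mean zero unless stated otherwise. The sign $y$ is always fair and independent of the past and of $x$. In each construction, the mass of a live state under either policy never exceeds its initial mass, so C3 holds with $\Lambda=2$. The behavior policy always plays $x=1$ with probability at least $1/W$, so C2 holds.

\subsection{The Terms $n^{-1/2}$ and $\eps_Q\eps_e$}

These are the usual bandit bounds; compare \cite{bkw,jin}. For the first, let the state in $[0,1)$ never change, let $r=xy\,\mathbf 1\{s<1/2\}$, and let $e=\hat e$. Then $Q=r$ and $w=0$, and we take exact pilots. If $\mu$ is uniform on each half of the interval, estimating $\psi=\mu([0,1/2))$ amounts to estimating a Bernoulli mean from $n$ draws. Hence $\mathfrak M\gtrsim n^{-1/2}$.

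For the second, use two live states of mass $1/4$, from which every action leads to $\dagger$. Then $w=0$. Put $b=\eps_Q/2$ and $\beta=\eps_e\min\{1,W-1\}$. In the first state, the reward for $(1,y)$ has mean $\pm(1+\beta)by$. In the second it has mean $\mp by$, and the behavior policy plays $x=1$ with probability $(1+\beta)/W$.

We have $|Q|\le\eps_Q$. The squared Hellinger error is at most the $\chi^2$ divergence $\beta^2/(W-1)\le\eps_e^2$, so C4 holds. Given the actions, the two reward means cancel, and thus $P_+=P_-$. Since $\psi_+=b\beta/4$, Lemma~\ref{lem:hide} gives $\mathfrak M\gtrsim\eps_Q\eps_e$.

\subsection{The Terms $\gamma^L\tau$ and $\Rv$}

Assume $\tau>0$. The live states are registers $z\in\{\pm1\}^K$, all of equal mass. Put $u=(1-\gamma)\eps_w$, and choose $b_1,\dots,b_K\ge0$ with
\begin{equation}
\label{eq:budget}
\sum_jb_j\le(1-\gamma)\eps_Q/2 .
\end{equation}
The action $(1,y)$ earns a reward of mean $\sum_jb_jz_j$. It moves the register to $(\zeta,z_1,\dots,z_{K-1})$, where the new sign $\zeta$ has mean $\pm uy$.

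Then $|Q|\le\eps_Q$. Also $w(\dagger)=0$ and $w(z)=\pm u\sum_j\gamma^jz_j$, so $|w|\le\eps_w$. Thus C4 holds with exact densities, and
\begin{equation}
\label{eq:signal}
\psi_+=\frac u2\sum_j\gamma^jb_j .
\end{equation}
Let $P_0$ be the law of the actions and rewards when $u$ is replaced by zero. We claim that
\begin{equation}
\label{eq:kl}
\mathrm{KL}(P_\pm\,\|\,P_0)\le\frac{8nu^2}{3(W-1)}\sum_{j<L}b_j^2W^{-j}.
\end{equation}

Consider one segment. Reveal whether it starts live, which can only increase the divergence, and condition on this and on all $x_t$. These variables have the same law in all three models. Let $N\le L$ be the number of steps taken from a live state with $x=1$. Only $(y_t,r_t)_{t<N}$ carry information.

Write $\zeta_t$ for the sign inserted at time $t$, and $\zeta_{-j}$ for the initial content of position $j$. The $\zeta$'s are independent fair signs. Given all of them, the variables $y_t$ and $r_t$ for $t<N$ are independent, with means $\pm u\zeta_t$ and $\sum_jb_j\zeta_{t-j}$. In particular, the law of $\mathbf r=(r_t)_{t<N}$ does not depend on $u$.

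A sign of mean $c$ has divergence between $c^2/2$ and $c^2$ from a fair sign. Let $\zeta_{\ne t}$ denote all the signs except $\zeta_t$, and let $I$ denote mutual information. By the chain rule, the conditional divergence is at most
\[
u^2\sum_{t<N}\E\big(\E[\zeta_t\mid\mathbf r,y_{<t}]\big)^2
\le u^2\sum_{t<N}\E\big(\E[\zeta_t\mid\mathbf r,\zeta_{\ne t}]\big)^2
\le2u^2\sum_{t<N}I(\zeta_t;\mathbf r\mid\zeta_{\ne t}).
\]
The first inequality is Jensen's, because $y_{<t}$ is independent of $(\zeta_t,\mathbf r)$ given $\zeta_{\ne t}$.

The mutual information is at most the expected divergence of the law of $\mathbf r$ given $\zeta$ from any reference law depending only on $\zeta_{\ne t}$. Use the product law obtained by setting $\zeta_t=0$ in the reward means. Those means have absolute value at most $1/2$, so the $\chi^2$ bound on each factor gives
\[
I(\zeta_t;\mathbf r\mid\zeta_{\ne t})\le\frac43\sum_{j:\,t+j<N}b_j^2 .
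\]
One segment therefore contributes at most $\frac83u^2\sum_jb_j^2\,\E(N-j)_+$. Since $\Pr(N>t)\le W^{-t-1}$, we have $\E(N-j)_+\le W^{-j}/(W-1)$. This expectation is zero for $j\ge L$, which proves \eqref{eq:kl}.

First take $K=L$, $b_L=(1-\gamma)\eps_Q/2$, and all other $b_j=0$. Then $P_+=P_-$ by \eqref{eq:kl}. Lemma~\ref{lem:hide} and \eqref{eq:signal} give $\mathfrak M\gtrsim\gamma^L\tau$.

Next consider $\Rv$. If $n\tau^2<W$, then $\Rv\lesssim n^{-1/2}\lesssim\mathfrak M$. Otherwise, let $K\ge1$ be the largest integer with $W^K\le n\tau^2$, and put
\[
S^2=\frac1n\sum_{j=1}^K(\gamma^2W)^j,
\qquad
b_j=\frac{c_0(\gamma W)^j}{unS}.
\]
The terms of $\Rv^2$ with $t>K$ sum to $O(\gamma^{2K}W^K/n)$, so $\Rv\lesssim S$. By Cauchy--Schwarz,
\[
u\sum_jb_j\le c_0\Big(\frac1n\sum_{j\le K}W^j\Big)^{1/2}\le c_0\tau\sqrt{W/(W-1)} .
\]
Moreover, $nu^2\sum_jb_j^2W^{-j}=c_0^2$. For a small constant $c_0=c_0(\gamma,W)$, condition \eqref{eq:budget} holds, and \eqref{eq:kl} with Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2$. Since $\psi_+=c_0S/2$, we obtain $\mathfrak M\gtrsim\Rv$.

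\subsection{The Term $\Rd$}

If $\kappa=0$, then $\Rd=0$. If $\eps_w\le\eps_e$, then $\Rd\lesssim\tau\le\eps_Q\eps_e\lesssim\mathfrak M$. Assume that neither holds, so that $1<\tau/\kappa\le\eps_e^{-2}$. Put $K=\lceil\log_W(\tau/\kappa)\rceil$, which satisfies $1\le K\lesssim\ell$. Splitting the series at $K$ gives
\[
\Rd\le\kappa\sum_{t<K}(\gamma W)^t+\frac{\gamma^K\tau}{1-\gamma}.
\]
If $\gamma W\le1$, this is $O(K\kappa)$, so $\Rd/\ell\lesssim\eps_Q\eps_e\lesssim\mathfrak M$. If $\gamma W>1$, it is $O(\gamma^K\tau)$. It therefore remains to prove $\mathfrak M\gtrsim\gamma^K\tau/K$.

A live state consists of a level in $\{0,\dots,K\}$, a type in $\{0,1\}$, and a sign $z$. Given a live start, these are independent, the level and sign are uniform, and the type is $1$ with probability $q=\eps_e^2/2$. The behavior policy is $\hat e$ on type $0$ and $\pi$ on type $1$. Set
\[
u_0=\eps_w,\qquad u_1=1,\qquad b_0=\frac{\eps_Q}2,\qquad
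b_1=\frac{(1-q)\tau}{2qW^{K+1}}\le\frac{\kappa}{\eps_e^2}=\min\Big\{1,\frac{\eps_Q}{\eps_e}\Big\}.
\]
The action $(1,y)$ preserves the type and raises the level by one; from level $K$ it leads to $\dagger$. On leaving level $0$ with type $i$, the sign is redrawn with mean $u_iy$, and at later levels it is kept. At level $K$, an action with $x=1$ earns a reward of mean $\pm b_0z$ on type $0$ and $\mp b_1z$ on type $1$.

On type $i$ we have $|Q|\le b_i$ and $|w|\le u_i$, and both vanish at $\dagger$. Hence
\[
\|Q\|^2\le\tfrac12(b_0^2+qb_1^2)\le\eps_Q^2,
\qquad
\|w\|^2\le\tfrac12(\eps_w^2+q)\le\eps_w^2 .
\]
The squared Hellinger error is at most $q$, so C4 holds.

Each segment contains at most one reward with nonzero conditional mean. To prove $P_+=P_-$, it thus suffices to show that every reward has mean zero given all the actions. Segments starting above level $0$ contribute nothing, because their sign is fair and independent of the actions. Segments starting at level $0$ contribute only to $r_K$, and only when $K<L$ and $x_0=\dots=x_K=1$. The later actions are taken at $\dagger$ for both types, so this contribution is proportional to
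\[
\pm y_0\big[(1-q)W^{-K-1}u_0b_0-qu_1b_1\big]=0 .
\]
Under $\pi$, however, both types always reach level $K$, and
\[
\psi_+=\frac{\gamma^K\big[(1-q)u_0b_0-qu_1b_1\big]}{2(K+1)}
=\frac{(1-q)(1-W^{-K-1})\,\gamma^K\tau}{4(K+1)} .
\]
Lemma~\ref{lem:hide} completes the proof of Theorem~\ref{thm:lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm:adapt}}
\label{app:adapt}

\begin{proof}
(a) Let $Z_t=\Pn[g_0\hat\rho_{0:t}D_t]$ and $z_t=\E_\pi[g_0\delta_t]$. Lemma~\ref{lem:weights} and \eqref{eq:delta} give $|\E Z_t-z_t|\lesssim W^t\eps_Q\eps_e$ and $\E|Z_t-\E Z_t|\le BW^{t+1}n^{-1/2}$. Since $|z_t|\le B$,
\[
|\Pi(Z_t)-z_t|\le\min\{2B,|Z_t-z_t|\}.
\]
Also $|z_t|\lesssim\eps_Q$, so the terms of \eqref{eq:expansion} with $t\ge L$ sum to $O(\gamma^L\eps_Q)$. The error of $\Pn m(s_0)$ is $O(n^{-1/2})$ and is absorbed by the term $t=0$. This proves the bound, and consistency follows by dominated convergence.

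(b) Here $\hat\psi_k=\psi_k^\circ$ and $\kappa=0$. Let $K=\min\{L,\lceil\log_W(B^4n)\rceil\}$, so that $k_*\le K\lesssim\log(2n)$. Put $\sigma_k=c_1\sqrt{K\Sigma_k/(n\eta)}$ for a large constant $c_1=c_1(\gamma,W,\Lambda)$. Define $\hat k$ as the least $k\le K$ such that
\[
|\hat\psi_k-\hat\psi_j|\le4\sigma_j\quad\text{for all }k<j\le K.
\]
By \eqref{eq:var}, Chebyshev's inequality, and a union bound, $|\hat\psi_k-\E\hat\psi_k|\le\sigma_k$ for all $k\le K$ with probability at least $1-\eta$. We work on this event.

If $k_*<K$, every $j\ge k_*$ has $W^j\ge n\tau^2$, so \eqref{eq:bias} bounds the bias of $\hat\psi_j$ by $\sigma_j$. As $\sigma_j$ is increasing, $k_*$ passes the test. If $k_*=K$, it passes vacuously. Hence $\hat k\le k_*$, and
\[
|\hat\psi_{\hat k}-\psi|\le4\sigma_{k_*}+|\hat\psi_{k_*}-\psi|
\lesssim\sigma_{k_*}+\gamma^{k_*}\tau\lesssim\sqrt{K/\eta}\;R_0 .
\]
The last step uses the bounds following \eqref{eq:total}.
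\end{proof}

\end{document}
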